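# Unlearning Beyond the Eluder Dimension: Forget Exactly, Store Exponentially More

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that honors deletion requests must keep some information about its training set. The eluder dimension of the hypothesis class is a known lower bound on this memory, and it has been open whether memory polynomial in that dimension always suffices. We show that it does not, for either exact or approximate unlearning.

First, we prove that exact unlearning of any class requires memory at least the square root of its statistical query dimension, up to a logarithmic factor. This holds for randomized, improper learners that fit realizable data. For parities on $d$ bits, whose eluder dimension is $d$, exact unlearning needs $\Omega(2^{d/2}/d)$ bits, while approximate unlearning needs only $O(d^2)$.

Second, we construct classes of eluder dimension $\mathfrak e$ for which even approximate unlearning of realizability testing needs $\exp(\widetilde\Omega(\mathfrak e^{1/5}))$ bits. Both lower bounds use a single deletion request and allow unlimited computation.

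## 1 Introduction

Machine unlearning asks a trained system to behave as if some of its records had never been supplied (Cao & Yang, 2015). Retraining achieves this, but only if the dataset is kept. Keeping it is costly, and it exposes the data to anyone who compromises the system. This raises a basic question: *how much must a system remember in order to forget?*

Recent work has pointed to the complexity measures of active learning. Ghazi et al. (2023) introduced the space complexity of exact unlearning. Cherapanamjeri et al. (2025) proved that, for realizability testing, the eluder dimension is a lower bound for every class. They left a corresponding upper bound open (their Open Problem 1), the goal being memory polynomial in the dimension and in the logarithms of the sample and domain sizes.

Lu, Sekhari & Sridharan (2025) obtained memory governed by an eluder-like quantity by relaxing the deletion guarantee, with accuracy guaranteed for a limited number of deletions. Their main algorithms are exact under the relaxed definition, and they ask whether approximate guarantees can save more memory.

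We settle both issues for the standard retraining guarantee. The eluder dimension can underestimate the required memory exponentially, and approximation can reduce the memory exponentially.

**Contributions.**

- **A lower bound for exact unlearning of every class.** A class of statistical query (SQ) dimension $M$ needs $\Omega(\sqrt M/\log M)$ bits (Theorem 4.1). Cao and Yang built exact unlearning from statistical queries. Our theorem is a converse of this: any small-memory exact scheme, however it works, forces a small SQ dimension.
- **An exponential separation between exact and approximate unlearning.** For parities we raise the best lower bound we know of, $\Omega(d^2)$, to $2^{\Omega(d)}$, and we give an $O(d^2)$-bit approximate scheme (Corollary 4.2 and Theorem 4.3). The worst-case dependence of exact unlearning on the eluder dimension is therefore $2^{\Theta(\mathfrak e)}$.
- **A negative answer for approximate unlearning.** There are classes for which the eluder dimension and the logarithms of the sample, domain and class sizes are all polynomial in $d$, yet every $(\varepsilon,\delta)$-scheme with $\delta\le 1/3$ needs $\Omega(2^d)$ bits (Theorem 5.1).

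## 2 Setup and Unlearning Definition

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A dataset $S$ is a multiset of at most $n$ records $(x,y)\in\mathcal X\times\{0,1\}$. An algorithm that reads sequences is given the records in sorted order. A dataset is *realizable* if some $h\in\mathcal H$ is consistent with all its records.

A *scheme* consists of two randomized procedures. Training maps $S$ to an answer $A(S)$ and a state in $\{0,1\}^m$. Unlearning receives only this state and a request $U\subseteq S$, and returns an answer $A(S,U)$. We call $m$ the *memory*. It includes the model if unlearning reads the model.

**Definition 2.1** (Sekhari et al., 2021). A scheme is an *$(\varepsilon,\delta)$-scheme* if, for every allowed $S$, every $U\subseteq S$ and every set $G$ of answers,
$$\Pr[A(S,U)\in G]\le e^\varepsilon\Pr[A(S\setminus U)\in G]+\delta,$$
and the same inequality holds with the two answers exchanged. It is *exact* if $\varepsilon=\delta=0$.

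We consider three tasks.

- **Learning with $\tau$ mistakes.** Only realizable datasets are allowed. The answer is any classifier $\mathcal X\to\{0,1\}$ that misclassifies at most $\tau$ records.
- **Testing.** All datasets are allowed. The answer says whether the dataset is realizable.
- **Proper fitting.** All datasets are allowed. The answer is a consistent member of $\mathcal H$ whenever one exists.

Following Ghazi et al. (2023) and Cherapanamjeri et al. (2025), *training must solve its task with probability one*. The central schemes of Ghazi et al. are the exact, proper schemes for the first task with $\tau=0$.

**Definition 2.2** (Eluder dimension; after Russo & Van Roy, 2013). A realizable sequence $(x_1,y_1),\dots,(x_k,y_k)$ is an *eluder sequence* if for each $i$ some $h_i\in\mathcal H$ has $h_i(x_j)=y_j$ for all $j<i$ and $h_i(x_i)\ne y_i$. The maximum length is $\mathfrak e=\mathfrak e(\mathcal H)$.

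**Definition 2.3** (SQ dimension; Blum et al., 1994; Szörényi, 2009). The number $\mathrm{sq}(\mathcal H)$ is the largest $M$ for which there are $h_1,\dots,h_M\in\mathcal H$ and a distribution $\nu$ on $\mathcal X$ with
$$\big|\mathbb E_{x\sim\nu}(-1)^{h_i(x)+h_j(x)}\big|\le 1/M\qquad\text{for all }i\ne j.$$

### 2.1 How Large Can the Memory Be?

Split $\mathcal H$ repeatedly at a point where the surviving hypotheses disagree. Every root-to-leaf path of the resulting binary tree is an eluder sequence, so $|\mathcal H|\le 2^{\mathfrak e}$ (see Hanneke, 2024). Keeping one mistake counter per hypothesis therefore solves all three tasks exactly with
$$m\le 2^{\mathfrak e}\lceil\log_2(n+1)\rceil. \tag{1}$$
Our results show that the exponential in (1) cannot be replaced by a polynomial.

### 2.2 Does a Weaker Privacy Definition Help?

Our lower bounds for testing and proper fitting use only that the answer after deletion is correct for $S\setminus U$. Theorem 4.1 needs this always, and Theorem 5.1 needs it with probability $1-\delta$. They therefore apply under any privacy definition, including the system-aware one, if that correctness is required. The algorithms of Lu et al. (2025) are not affected, because they promise small excess risk for a limited number of deletions.

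## 3 Lower Bounds via Directed Collisions

Any short summary gives the same state to many datasets. To defeat an unlearning scheme we need more: two colliding datasets that differ in a prescribed *direction* at every coordinate, so that one request is valid for both. Pigeonhole does not provide such a pair. The next theorem does, whenever the possible directions are nearly orthogonal.

Let $\sigma$ be a random vector in $\{-1,1\}^N$ and let $q>0$. Given $\sigma$, draw $u,v\in\{0,1\}^N$ independently across coordinates, as follows:

- $(u_\ell,v_\ell)$ equals $(0,0)$ or $(1,1)$, each with probability $1/(2+q)$.
- With the remaining probability $q/(2+q)$, it is the unique pair with $v_\ell-u_\ell=\sigma_\ell$. We then say that $\ell$ *flips*.

**Theorem 3.1.** Suppose $q\le 1/4$ and $\mathbb E\langle\sigma,a\rangle^2\le 1/q^2$ for all $a\in\{-1,0,1\}^N$. Then every coloring $c:\{0,1\}^N\to[K]$ satisfies
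$$\Pr[c(u)=c(v)]\ge 1/K.$$

**Proof.** Regard $\{0,1\}^N$ as a subset of $\mathbb Z_3^N$. For $f:\mathbb Z_3^N\to\mathbb R$, define
$$\kappa_\sigma(\Delta)=\prod_{\ell}\big(\mathbf 1\{\Delta_\ell=0\}+q\,\mathbf 1\{\Delta_\ell=\sigma_\ell\}\big),\qquad Q(f)=\mathbb E_\sigma\sum_{u,v}f(u)f(v)\,\kappa_\sigma(v-u).$$
We first show that $Q$ is positive semidefinite. Let $\omega=e^{2\pi \mathrm i/3}$ and write $1+q\omega=\rho e^{\mathrm i\psi}$. Since $q\le1/4$,
$$0\le\psi\le\tan\psi=\frac{\sqrt3\,q/2}{1-q/2}\le q.$$
Index the characters of $\mathbb Z_3^N$ by $a\in\{-1,0,1\}^N$, and let $|a|$ count the nonzero entries. Then
$$\widehat\kappa_\sigma(a)=\prod_\ell(1+q\omega^{\sigma_\ell a_\ell})=(1+q)^{N-|a|}\rho^{|a|}\,e^{\mathrm i\psi\langle\sigma,a\rangle}.$$
The modulus does not depend on $\sigma$, and
$$\mathbb E\cos(\psi\langle\sigma,a\rangle)\ge1-\tfrac12\psi^2\,\mathbb E\langle\sigma,a\rangle^2>0.$$
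Hence $Q(f)=3^{-N}\sum_a|\widehat f(a)|^2\,\mathbb E\operatorname{Re}\widehat\kappa_\sigma(a)\ge0$, and $\sqrt Q$ is a seminorm.

Let $f_1,\dots,f_K$ be the indicators of the color classes. Their sum is the indicator of $\{0,1\}^N$, so
$$(2+q)^N=Q\Big(\sum_b f_b\Big)\le K\sum_bQ(f_b)=K\,(2+q)^N\Pr[c(u)=c(v)].\qquad\blacksquare$$

## 4 Exact Unlearning Requires Small SQ Dimension

**Theorem 4.1.** Let $\mathrm{sq}(\mathcal H)\ge M\ge8$ and $n\ge2\lceil8M\ln M\rceil$. Consider an $(\varepsilon,0)$-scheme for $\mathcal H$ with memory $m$.

1. If it learns with $\tau$ mistakes, then $\max\{m,\tau\}\ge c\,e^{-\varepsilon}\sqrt M/\log M$, where $c>0$ is an absolute constant.
2. If it solves testing, then $m\ge\sqrt M/48$.

**Proof Sketch.** Take two hypotheses and train on the points where they agree. The learner cannot tell which one supplied the labels, so it often errs against one of them where they disagree. By averaging, some hypothesis $h$ loses in this way to many rivals.

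Label all data by $h$, and let $\sigma$ indicate the disagreement set of $h$ and a random rival. Theorem 3.1 gives two datasets with the same state, where the second has extra records in that set. Delete the set from the first dataset. Exactness forces the output to make mistakes there. The same request is valid for the second dataset and leaves its extra records in place, so those mistakes become training errors. The full proof is in Appendix B.

### 4.1 Parities

The parities are the functions $h_w(x)=\langle w,x\rangle\bmod2$ on $\{0,1\}^d$. Their eluder dimension is $d$, because the points of an eluder sequence are exactly the linearly independent sequences. All $2^d$ parities are orthogonal under the uniform distribution.

**Corollary 4.2.** Let $16\le n\le2^{d+1}$. Every exact scheme that learns parities with $\tau$ mistakes has $\max\{m,\tau\}=\Omega(\sqrt n/\log n)$. Every exact testing scheme has $m=\Omega(\sqrt n)$.

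**Memory Required for Unlearning.** At $n=2^{d+1}$, a consistent learner needs $\Omega(2^{\mathfrak e/2}/\mathfrak e)$ bits, although its model fits in $\mathfrak e$ bits. Thus (1) is tight up to a factor of two in the exponent.

### 4.2 Approximate Unlearning of Parities

A small failure probability removes this cost. View a record $z=(x,y)$ as a vector in $\mathbb F_2^{d+1}$, and let $S_z$ be its multiplicity in $S$.

> **Algorithm 1: Approximate unlearning for parities**
>
> **Train$(S)$**
> 1. Set $k=\lceil4\ln(2^{d+1}/\delta)\rceil$. Draw independent small-bias functions $\xi_1,\dots,\xi_k:\mathbb F_2^{d+1}\times[n]\to\mathbb F_2$ (Theorem D.2). Put $\xi_i(z,0)=0$.
> 2. Store their seeds and the vectors $b_i=\sum_z\xi_i(z,S_z)\,z$.
> 3. Return the lexicographically first parity consistent with $S$, or report that none exists.
>
> **Unlearn$(U)$**
> 1. Compute $b_i'=b_i+\sum_z\xi_i(z,U_z)\,z$ for each $i$.
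> 2. Return the lexicographically first parity consistent with $b_1',\dots,b_k'$, or report that none exists.

**Theorem 4.3.** Algorithm 1 is a polynomial-time $(0,\delta)$-scheme for all three tasks, with $\tau=0$ and memory $O\big((d+\log n)(d+\log(1/\delta))\big)$.

At $n=2^{d+1}$, passing from $\delta=0$ to $\delta=2^{-d}$ therefore lowers the memory from $2^{\Omega(d)}$ to $O(d^2)$.

## 5 Extension to Approximate Unlearning

Theorem 4.3 leaves open the possibility that the eluder dimension is the right measure once $\delta>0$. We rule this out with a different argument. Let $H_2$ denote binary entropy.

**Theorem 5.1.** For every $d\ge2$ there are a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a sample size $n$ with
$$\mathfrak e(\mathcal H)=O(d^5\log^2d),\qquad \log|\mathcal X|,\ \log|\mathcal H|,\ \log n=O(d^2\log d),$$
such that the following holds. For every $\varepsilon\ge 0$ and $\delta<1/2$, every $(\varepsilon,\delta)$-scheme for testing or proper fitting has
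$$m\ge(1-H_2(\delta))\,2^{d-1}.$$

The proof goes through a combinatorial object.

**Definition 5.2.** A *query system* is a finite set $P$ with an indexed family $\mathcal Q$ of pairs $(F,p)$, where $F\subseteq P$ and $p\in P\setminus F$.

- A *staircase* is a sequence $(p_1,F_1),\dots,(p_k,F_k)$ in which each $F_i$ occurs in $\mathcal Q$, $p_i\in P\setminus F_i$, and $p_j\in F_i$ for all $j<i$. The point $p_i$ need not be the one paired with $F_i$ in $\mathcal Q$.
- A *rank function* is a monotone submodular $r:2^P\to\mathbb R$ with $r(\emptyset)=0$ and $r(F\cup\{p\})-r(F)\ge1$ for all $(F,p)\in\mathcal Q$.

Each point of $P$ will hold a secret bit. The query $(F,p)$ asks for the bit at $p$, given all bits outside $F\cup\{p\}$. Any state that answers the queries induces a rank function, while staircases control the eluder dimension. A staircase of length $k$ made of query pairs forces rank $k$. The next theorem shows that rank can be far larger than every staircase.

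**Theorem 5.3.** For every $d\ge2$ there is a query system with $\log(|P||\mathcal Q|)=O(d^2\log d)$ in which every staircase has length $O(d^3\log d)$ and every rank function has $r(P)\ge2^{d-1}$.

**Construction.** Let $\lambda=\lceil2\log_2d\rceil$. We build systems $(P_t,\mathcal Q_t)$ with colorings $\chi:P_t\to\{0,1\}^t$ for $t=0,\dots,d$. Level $0$ has one point $p$ and the query $(\emptyset,p)$.

Level $t+1$ consists of one *side copy* of $P_t$ for each $i\in[\lambda]^t$, and one *top copy*:
$$P_{t+1}=([\lambda]^t\cup\{\top\})\times P_t.$$
Append $0$ to the colors in the side copies and $1$ to those in the top copy. A *seed* $s\in\{0,1\}^{t\times\lambda}$ selects one color class from each side copy:
$$Y_s=\{(i,p):\ i\in[\lambda]^t,\ \chi(p)_l=s_{l,i_l}\text{ for all }l\le t\}.$$
For each $(F,p)\in\mathcal Q_t$, the family $\mathcal Q_{t+1}$ contains:

- the *side queries* $(\{i\}\times F,\ (i,p))$, for all $i\in[\lambda]^t$;
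- the *top queries* $(Y_s\cup(\{\top\}\times F),\ (\top,p))$, for all seeds $s$.

**Proof Sketch.** Each set $Y_s$ takes only one of the $2^t$ color classes in each copy. Submodularity nevertheless forces some $Y_s$ to have almost the rank of a whole copy. The top copy adds its full rank on top of $Y_s$, so the rank nearly doubles at each level.

A staircase can lie in $Y_s$ only by staying within one color class of a copy or by fixing new seed bits, of which there are $\lambda t$. Staircases therefore grow polynomially. Finally, filling the unspecified labels with random bits gives a binary class of small eluder dimension. Appendix C has the full proofs.

## 6 Conclusion

The eluder dimension does not determine the memory of unlearning up to a polynomial. Exact unlearning must also pay for the SQ dimension, which makes it exponentially more expensive than approximate unlearning for parities. Approximate unlearning can itself be superpolynomially more expensive than the eluder dimension.

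Our lower bounds use requests that remove a large part of the dataset, and Theorem 4.1 uses the requirement that training always succeeds. We do not know whether the exponent $1/5$ can be raised to $1$ for approximate unlearning, or whether Theorem 5.1 extends to learning from initially realizable data.

## A Related Work

The closest works are Ghazi et al. (2023) and Cherapanamjeri et al. (2025). Ghazi et al. prove large lower bounds for point functions and for testing thresholds, both of which have large eluder dimension. They unlearn parities efficiently when users hold tickets. Corollary 4.2 shows that this is impossible without tickets. Cherapanamjeri et al. prove the general $\Omega(\mathfrak e)$ bound and an $\Omega(d^2)$ bound for parities. Radić et al. (2026) bound the information that particular learners must memorize, using a chain rule over deletion requests.

The last step of Theorem 3.1 is the spectral coloring argument of Hoffman (1970) and Delsarte (1973). The new ingredient is a positive semidefinite kernel supported on the directed differences that deletion permits. The resulting bound has the same spectral form as Forster's (2002) sign-rank bound, but it applies to arbitrary summaries. Algorithm 1 uses the familiar idea of sketching a span by random sums, as in graph sketching (Ahn et al., 2012).

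Query systems are instances of index coding (Bar-Yossef et al., 2006). Lower bounds through submodularity are due to Blasiak et al. (2010, 2011), who obtain polynomial gaps over the acyclic-subgraph bound. Such a gap is not sufficient here, because an eluder sequence may use any point, whether or not a query asks for it. Gaps between triangular rank and minimum matrix rank (Shitov, 2024) concern linear encodings only. Our use of pieces from many disjoint copies is inspired by Zykov (1949), and the recurrence in Lemma C.1 resembles the greedy analysis of Nemhauser et al. (1978).

## B Proofs from Section 4

### B.1 Auxiliary Result

**Lemma B.1.** Let $\mathrm{sq}(\mathcal H)\ge M\ge8$ and $N=\lceil8M\ln M\rceil$. There are $h_1,\dots,h_M\in\mathcal H$ and points $x_1,\dots,x_N$, possibly repeated, such that the matrix $V_{i\ell}=(-1)^{h_i(x_\ell)}$ satisfies
$$\|V\|^2\le4N,\qquad\text{any two rows differ in at least }N/4\text{ places}.\tag{2}$$

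**Proof.** Take $M$ hypotheses and $\nu$ from Definition 2.3, and sample the points independently from $\nu$. The second-moment matrix of a column has unit diagonal and off-diagonal entries at most $1/M$ in absolute value. Its norm thus lies in $[1,2]$. Each column has squared norm $M$, so Theorem D.1 gives
$$\Pr[\|V\|^2>4N]\le M(e/4)^{N/M}\le M^{-2}.$$
Two rows differ at each place with probability at least $7/16$. By Hoeffding's inequality, the second condition fails with probability at most $M^2e^{-2(3/16)^2N}\le M^{-2}$. ∎

### B.2 Proof of Theorem 4.1

Fix hypotheses and points satisfying (2). Define
$$E_{ij}=\{\ell:h_i(x_\ell)\ne h_j(x_\ell)\},\qquad q=\frac{\sqrt M}{4N}\le\frac14.$$
In each part we choose an index $i$ and a set $W\subseteq[M]\setminus\{i\}$ with $|W|\ge M/4$. We draw $j$ uniformly from $W$ and put $\sigma_\ell=-V_{i\ell}V_{j\ell}$. Thus $\sigma_\ell=1$ exactly on $E_{ij}$. For $a\in\{-1,0,1\}^N$,
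$$\mathbb E\langle\sigma,a\rangle^2\le\frac{\|V\|^2\|a\|_2^2}{|W|}\le\frac{16N^2}{M}=\frac1{q^2}.$$
So Theorem 3.1 applies. Its pair $(u,v)$ has $v_\ell\ge u_\ell$ on $E_{ij}$. Given $j$, the coordinates flip independently, each with probability at least $q/3$. Write $z_\ell=(x_\ell,h_i(x_\ell))$.

**Part 2 (testing).** Take $i=1$ and $W=\{2,\dots,M\}$. Let $\bar z_\ell$ be $z_\ell$ with the opposite label. For each $\ell$, the dataset $S(u)$ contains $u_\ell$ copies of $z_\ell$ and one copy of $\bar z_\ell$. Color $u$ by any state that training on $S(u)$ produces with positive probability.

Let $U$ delete $u_\ell$ copies of $z_\ell$ for each $\ell\in E_{ij}$, and delete $\bar z_\ell$ for each $\ell\notin E_{ij}$. This request is valid for both $S(u)$ and $S(v)$.

The dataset $S(u)\setminus U$ is consistent with $h_j$. If some $\ell\in E_{ij}$ flips, then $S(v)\setminus U$ contains both $z_\ell$ and $\bar z_\ell$, so it is not realizable. Since $\delta=0$, unlearning never answers incorrectly, and $u$ and $v$ must then have different colors. Therefore
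$$2^{-m}\le\Pr[\text{no flip in }E_{ij}]\le e^{-(N/4)(q/3)}=e^{-\sqrt M/48}.$$

**Part 1 (learning).**

*Choosing the labels.* Let $R_{ij}$ be the dataset with one record $(x_\ell,h_i(x_\ell))$ for each $\ell\notin E_{ij}$. Then $R_{ij}=R_{ji}$. Define
$$B_{ij}=\Big\{\ell\in E_{ij}:\ \Pr_{g\sim A(R_{ij})}[g(x_\ell)\ne h_i(x_\ell)]\ge\tfrac12\Big\}.$$
Labels are binary, so $B_{ij}\cup B_{ji}=E_{ij}$. One of these two sets therefore has size at least $N/8$. By averaging, there is an $i$ for which $W=\{j\neq i:|B_{ij}|\ge N/8\}$ has size at least $(M-1)/2\ge M/4$. Fix this $i$.

*Datasets and requests.* For each $\ell$, let $S(u)$ contain $1+u_\ell$ copies of $z_\ell$. This dataset is realizable and has size at most $2N\le n$. Let $U(u,j)$ contain $u_\ell+\mathbf 1\{\ell\in E_{ij}\}$ copies of $z_\ell$. Then
$$S(u)\setminus U(u,j)=R_{ij}.$$
The request is also valid for $S(v)$. It leaves $v_\ell-u_\ell\ge0$ copies for $\ell\in E_{ij}$, and $1+v_\ell-u_\ell\ge0$ copies for the other $\ell$.

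*The coloring.* Fix $u$ and let $k=\lceil2e^\varepsilon\ln(2MN)\rceil$. Train $k$ times independently on $S(u)$. From the $b$-th state, run unlearning on $U(u,j)$ for each $j\in W$, and call the output $g_{j,b}$.

By Definition 2.1, $g_{j,b}$ misclassifies $z_\ell$ with probability at least $e^{-\varepsilon}/2$ for each $\ell\in B_{ij}$. The probability that all $k$ outputs classify $z_\ell$ correctly is thus at most $1/(2MN)$. By a union bound over $(j,\ell)$, there is an outcome of positive probability in which
$$\text{for every }j\in W\text{ and }\ell\in B_{ij},\text{ some }g_{j,b}\text{ misclassifies }z_\ell.\tag{3}$$
Fix such an outcome for each $u$, and let $c(u)$ be its tuple of $k$ states. There are at most $2^{mk}$ colors.

*Collisions are rare.* Suppose $c(u)=c(v)$. Each state in this tuple then has positive probability when training on $S(v)$. Hence each classifier $g_{j,b}$ fixed for $u$ is a possible value of $A(S(v),U(u,j))$. Since $\delta=0$, it is also a possible output of training on $S(v)\setminus U(u,j)$. It therefore makes at most $\tau$ mistakes on that dataset.

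Each flipped $\ell\in B_{ij}$ contributes one copy of $z_\ell$ to that dataset. By (3), at most $k\tau$ coordinates of $B_{ij}$ flip.

Given $j$, the number of flips in $B_{ij}$ is binomial with mean at least $\mu=(N/8)(q/3)=\sqrt M/96$. If $k\tau\le\mu/2$, then Theorem 3.1 and the Chernoff bound give
$$2^{-mk}\le\Pr[c(u)=c(v)]\le e^{-\mu/8}.$$
So either $\tau>\mu/(2k)$ or $m\ge\mu/(8k)$. Since $k=O(e^\varepsilon\log M)$, the theorem follows. ∎

### B.3 Proof of Corollary 4.2

Let $d'=\lfloor\log_2n\rfloor-1$, so that $3\le d'\le d$. Use all points and all parities supported on the first $d'$ coordinates. Then $M=N=2^{d'}\in[n/4,n/2]$, and $V$ is a Hadamard matrix, so (2) holds. The proof in Section B.2 applies unchanged. ∎

### B.4 Proof of Theorem 4.3

Let $L$ be the span of the records in $S\setminus U$. Terms with $S_z=U_z$ cancel, so
$$b_i'=\sum_{z:\,S_z>U_z}\big(\xi_i(z,S_z)+\xi_i(z,U_z)\big)z\in L.$$
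Let $\phi$ be a linear functional that does not vanish on $L$. Then $\phi(b_i')$ is the sum of a nonempty set of distinct bits of $\xi_i$, so it equals $1$ with probability at least $1/4$. By a union bound over $\phi$, the vectors $b_i'$ span $L$ except with probability $2^{d+1}(3/4)^k\le\delta$.

The set of consistent parities depends only on the span of the records. Unlearning therefore agrees with the deterministic retraining answer with probability at least $1-\delta$. Each of the $k$ seed–vector pairs takes $O(d+\log n)$ bits, and Gaussian elimination computes the answer. ∎

## C Proofs from Section 5

### C.1 Auxiliary Results

**Lemma C.1 (Mixing).** Let $r$ be nonnegative, monotone and submodular on subsets of $[\lambda]^t\times P_t$. Suppose $r(\{i\}\times P_t)\ge R$ for all $i$. Then a uniform seed satisfies
$$\mathbb E\,r(Y_s)\ge(1-2^{-\lambda})^tR.$$

**Proof.** For $0\le l\le t$ and $j\in[\lambda]^{t-l}$, define
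$$Z_l(j)=\{(i,p):(i_{l+1},\dots,i_t)=j,\ \chi(p)_{l'}=s_{l',i_{l'}}\text{ for all }l'\le l\}.$$
Thus $Z_0(j)$ is a whole copy and $Z_t=Y_s$. We prove $\mathbb E\,r(Z_l(j))\ge(1-2^{-\lambda})^lR$ by induction on $l$.

Condition on the first $l-1$ rows of $s$. This fixes the sets $D_a=Z_{l-1}(a,j)$ for $a\in[\lambda]$. Split $D_a=D_a^0\cup D_a^1$ according to the $l$-th color bit. Put $C_0=\emptyset$ and $C_a=C_{a-1}\cup D_a^{s_{l,a}}$, so that $C_\lambda=Z_l(j)$. Submodularity and monotonicity give
$$r(C_{a-1}\cup D_a^0)+r(C_{a-1}\cup D_a^1)\ge r(D_a)+r(C_{a-1}).$$
The bit $s_{l,a}$ is uniform and independent of $C_{a-1}$. Hence $\mathbb E\,r(C_a)\ge\frac12r(D_a)+\frac12\mathbb E\,r(C_{a-1})$, and
$$\mathbb E\,r(C_\lambda)\ge\sum_{a=1}^\lambda2^{a-\lambda-1}r(D_a).$$
The weights sum to $1-2^{-\lambda}$. Averaging over the earlier rows completes the induction. ∎

**Lemma C.2 (Rank).** Every rank function of $(P_d,\mathcal Q_d)$ has $r(P_d)\ge2^{d-1}$.

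**Proof.** Let $R_t$ be the infimum of $r(P_t)$ over rank functions at level $t$. Then $R_0=1$.

Let $r$ be a rank function at level $t+1$. By the side queries, its restriction to each side copy is a rank function at level $t$. Lemma C.1 gives a seed with
$$r(Y_s)\ge(1-2^{-\lambda})^tR_t\ge(1-t/d^2)R_t.$$
By the top queries, $T\mapsto r(Y_s\cup(\{\top\}\times T))-r(Y_s)$ is also a rank function at level $t$. So $r(P_{t+1})\ge r(Y_s)+R_t$. It follows that
$$R_d\ge2^d\prod_{t<d}\Big(1-\frac t{2d^2}\Big)\ge\frac34\,2^d.\qquad\blacksquare$$

**Lemma C.3 (Staircases).** Let $\alpha_t$ be the maximum length of a staircase at level $t$. Let $\beta_t$ be the maximum length when all its points have the same color. Then $\alpha_0=\beta_0=1$, and
$$\beta_{t+1}\le\beta_t+\lambda t+3,\qquad\alpha_{t+1}\le\alpha_t+\beta_t+\lambda t+3.$$

**Proof.** Subsequences of staircases are staircases. Take a staircase of length $k$ at level $t+1$. Let $j^*$ be the last index whose set comes from a side query, or $0$ if there is none.

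*Indices up to $j^*$.* If $j^*\ge 1$, the set $F_{j^*}$ lies in one side copy. That copy therefore contains $p_1,\dots,p_{j^*-1}$. Consider an index $1<j<j^*$.

- If $F_j$ is a side set, it lies in the same copy, since it contains $p_1$.
- If $F_j$ is a top set, it meets that copy in exactly one color class. This class contains $p_1,\dots,p_{j-1}$ but not $p_j$. So $j$ is the first index at which the color changes.

The second case occurs at most once. Removing that index and the indices $1$ and $j^*$ leaves a staircase at level $t$. Hence $j^*\le\alpha_t+3$.

If $p_1,\dots,p_{j^*-1}$ have one color, the second case does not occur, and $j^*\le\beta_t+2$. This holds in particular when $k>j^*$, because the top set $F_k$ then contains all these points.

*Indices after $j^*$.* All these sets are top sets. The indices whose points lie in the top copy give a staircase at level $t$, after restricting the sets to that copy.

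List the remaining points as $p_1',\dots,p_b'$, and let $s^1,\dots,s^b$ be the seeds of their sets. Membership of a side point in $Y_s$ prescribes the values of $t$ bits of $s$. For $j<b$, both $Y_{s^j}$ and $Y_{s^b}$ contain $p_1',\dots,p_{j-1}'$, so the two seeds agree on every bit prescribed by those points. Only $Y_{s^b}$ contains $p_j'$. Thus $p_j'$ prescribes a bit that no earlier point does. There are $\lambda t$ bits, so $b\le\lambda t+1$.

*Combining the two ranges.* We obtain
$$k\le\max\{\alpha_t+3,\ (\beta_t+2)+\alpha_t+(\lambda t+1)\},$$
which is the bound on $\alpha_{t+1}$.

If all points have one color, then either they all lie in the top copy or none does. In the first case $j^*\le1$, so $k\le\beta_t+1$. In the second, $k\le(\beta_t+2)+(\lambda t+1)$. ∎

### C.2 Proof of Theorem 5.3

Lemma C.2 gives the rank bound. Lemma C.3 gives $\beta_d=O(\lambda d^2)$ and $\alpha_d=O(\lambda d^3)$. Finally,
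$$|P_{t+1}|=(\lambda^t+1)|P_t|,\qquad|\mathcal Q_{t+1}|=(\lambda^t+2^{\lambda t})|\mathcal Q_t|,$$
so $\log(|P_d||\mathcal Q_d|)=O(\lambda d^2)$. ∎

### C.3 Proof of Theorem 5.1

**The class.** Take $(P,\mathcal Q)$ from Theorem 5.3. Give the queries distinct binary names of length $\ell=\lceil\log_2|\mathcal Q|\rceil$. The domain $\mathcal X$ consists of $P\times\{0,1\}$ and *address points* $w_0,\dots,w_\ell$.

For each query $\gamma=(F,p)$ and bit $b$, define a hypothesis $h_{\gamma,b}$. Its values on $w_1,\dots,w_\ell$ spell the name of $\gamma$, and $h_{\gamma,b}(w_0)=b$. On the other points,
$$h_{\gamma,b}(p',c)=\begin{cases}0&p'\in F,\\ b\oplus c&p'=p,\\ \text{an independent fair coin}&\text{otherwise.}\end{cases}$$

**Eluder dimension.** Let $L=\lceil\log_2(2|\mathcal X||\mathcal H|)\rceil+2$. Consider lists $(h_i,x_i,y_i)_{i\le k}$ of distinct hypothesis indices, distinct non-address points, and labels. Call a list *heavy* if more than $kL$ of the entries $h_i(x_j)$ with $j<i$ are coins.

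A fixed heavy list satisfies $h_i(x_j)=y_j$ for all $j<i$ with probability at most $2^{-kL}$. There are at most $2^{k(L-2)}$ lists of length $k$, and $\sum_{k\ge1}4^{-k}<1$. We can therefore fix the coins so that no heavy list satisfies these equations.

The points of an eluder sequence are distinct, and so are its witnessing hypotheses. Discard its at most $\ell+1$ address points, and let $k$ terms remain. Write $x_j=(p_j,c_j)$, and let $F_i$ be the set belonging to the witness $h_i$.

Join $j<i$ by an edge when $p_j\notin F_i$. At most $kL$ edges come from coins, and at most $2k$ come from the second case in the definition of $h_i$. By Theorem D.3, there is an independent set of size at least $k/(2L+5)$.

Within this set, $p_j\in F_i$ whenever $j<i$. Every index $j$ except the last therefore has $y_j=0$. It follows that $h_j(x_j)=1$, and so $p_j\notin F_j$. These indices form a staircase. Hence
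$$\mathfrak e(\mathcal H)\le\ell+1+(2L+5)(\alpha_d+1)=O(d^5\log^2d).$$

**Datasets and requests.** Let $u$ be uniform in $\{0,1\}^P$. The dataset $S(u)$ contains $((p',u_{p'}),0)$ for every $p'\in P$, and both labelings of every address point. Its size is $n=|P|+2\ell+2$.

For a query $\gamma=(F,p)$, delete the record of every $p'\notin F\cup\{p\}$. Also delete the records on $w_1,\dots,w_\ell$ that disagree with the name of $\gamma$. Complete the request according to the task.

- For testing, also delete $(w_0,1)$. Only $h_{\gamma,0}$ can fit what remains, and it does so exactly when $u_p=0$.
- For proper fitting, also delete both records on $w_0$. The unique consistent hypothesis is $h_{\gamma,u_p}$.

In both cases the request is determined by the bits outside $F\cup\{p\}$, and the correct answer reveals $u_p$. Retraining is always correct, so unlearning errs with probability at most $\delta$. Let $\Sigma$ be the state after training on $S(u)$. Fano's inequality gives
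$$H\big(u_p\mid\Sigma,\ u_{P\setminus(F\cup\{p\})}\big)\le H_2(\delta).\tag{4}$$

**Memory.** Define $r(T)=\mathsf{MI}(\Sigma;u_T\mid u_{P\setminus T})$, where $\mathsf{MI}$ is mutual information in bits. For $p\notin T$, the chain rule and the independence of the bits give
$$r(T\cup\{p\})-r(T)=1-H\big(u_p\mid\Sigma,\ u_{P\setminus(T\cup\{p\})}\big).$$
This quantity is nonnegative, and it does not increase as $T$ grows. So $r$ is monotone and submodular, with $r(\emptyset)=0$. By (4), $r/(1-H_2(\delta))$ is a rank function. Theorem 5.3 now gives
$$m\ge\mathsf{MI}(\Sigma;u)=r(P)\ge(1-H_2(\delta))\,2^{d-1}.\qquad\blacksquare$$

## D Helpful Theorems

**Theorem D.1** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_N$ be independent positive semidefinite $M\times M$ random matrices of norm at most $R$, and let $\mu=\|\sum_\ell\mathbb EX_\ell\|$. Then
$$\Pr\Big[\Big\|\sum_\ell X_\ell\Big\|\ge2\mu\Big]\le M(e/4)^{\mu/R}.$$

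**Theorem D.2** (Naor & Naor, 1993). For every $T\ge2$, one can generate $T$ bits from a uniform seed of length $O(\log T)$ so that the sum modulo $2$ of any nonempty subset equals $1$ with probability at least $1/4$. Each bit is computable in time polynomial in $\log T$.

**Theorem D.3** (Turán). A graph with $k$ vertices and average degree at most $D$ has an independent set of size at least $k/(D+1)$.
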